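# Minimax limits to dating formulaic manuscripts by resemblance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a manuscript can be dated from its resemblance distances to $N$ dated manuscripts. In our model each manuscript follows a template with $n$ well separated blanks. The blanks are filled independently, each by one of $v$ words, with unknown probabilities that are bounded below and drift at a rate bounded above and below. The known dates are uniformly distributed. For $v\ge3$ we show that the minimax mean absolute error, over all rules based on those distances and dates, has exact order $n^{-1/2}+N^{-\log\rho/\log(n/\log n)}$, for an explicit $\rho>1$. Hence no such rule is uniformly consistent when $N$ is polynomial in $n$. For $v=2$ a polynomial sample does suffice. If distances between pairs of dated manuscripts are also used, the exact order becomes $n^{-1/2}+(nN)^{-1/5}+N^{-1}$ for every $v\ge 2$, and reading the full texts does not improve that order.

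## 1. Introduction

Medieval charters are largely composed of formulae whose wording changed over time, and so the text of a charter carries information about its date. Feuerverger, Hall, Tilahun and Gervers [13, 14] extract that information by computing resemblance distances from the undated charter to each dated one, and forming a kernel-weighted mean of the known dates. Theorem 5.1 of [14] establishes consistency when more and more dated manuscripts lie at vanishing distance from the undated one. Long documents seldom have such close neighbours. It is therefore natural to ask how much could be gained by processing the same distances in some better way.

Call a dating rule *radial* if it uses only the known dates and the distances from the undated manuscript. Kernel smoothers are radial, as are local medians, nearest-neighbour rules with signed weights, and the quantile regression method of Tilahun, Feuerverger and Gervers [20]. In fixed Euclidean dimension, with a smooth design density, suitable radial rules attain optimal rates; see Samworth [18], Okuno and Shimodaira [17] and Cao et al. [5]. Nearest-neighbour rules can be inconsistent in infinite dimension (Cérou and Guyader [6]; Collins et al. [9]), and can fail when dimension grows with the sample size fixed (Hall et al. [15]). Those negative results concern particular rules. We know of no earlier minimax rate for the whole class of radial rules in a model of growing dimension.

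We obtain such a rate for a template with $n$ separated blanks, each filled independently by one of $v$ variant words, under the regularity conditions of Section 2. When $v\ge3$, uniform consistency is possible for a radial rule if and only if $\log N/\log n\to\infty$. The restriction $v\ge3$ cannot be removed. The obstacle also disappears if dated manuscripts are compared with one another, for then it is enough that $n$ and $N$ diverge, at any relative speed.

The explanation lies in the theory of scoring rules. Radial data reflect only the probabilities of the words that the undated manuscript actually uses. With three or more outcomes, the logarithm is essentially the only smooth proper score that depends on the probability of the realised outcome alone (Shuford et al. [19]; see also Bernardo [2]). With two outcomes, Brier's [3] quadratic score also qualifies. We shall see that $N$ distances reveal polynomial scores of degree about $\log N/\log n$, and that the error in approximating the logarithm is inherited by every radial rule.

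Several of our tools are borrowed. The pairing of polynomial approximation with moment matching comes from functional estimation [16, 21]. Truncating the logarithm of a zero-free polynomial is the basis of Barvinok's method [1]. Daskalakis and Papadimitriou [11] and Diakonikolas et al. [12] compare sums of indicators through the power sums of their parameters, and [12] uses Chebyshev nodes to make those sums agree. The main additional difficulty is that our parameters are selected by the random text of the undated manuscript, and their random fluctuations are themselves observable. It would not be enough to show that the likelihood is hard to estimate, since a rule need not estimate it.

Section 2 sets out the model and Section 3 describes the estimators. Sections 4 and 5 give theory for radial and pairwise rules, respectively.

## 2. Templates, resemblances and dating rules

A template is a sequence of $W$ positions, of which $n\ge2$ are blank and the rest carry distinct fixed words. Each blank has its own $v$ variant words, used nowhere else. At least $r-1$ fixed words lie between any two blanks, and at each end. A manuscript is obtained by filling every blank.

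The resemblance distance $d_k$ between two manuscripts is the proportion, among the strings of $k$ consecutive words found in either, of those not found in both (Broder [4]). For $k\le r$ each blank lies in $k$ such strings, or shingles, and no shingle contains two blanks. So if two manuscripts agree at $A$ blanks,

$$d_k=\frac{2k(n-A)}{W-k+1+k(n-A)},\qquad 1\le k\le r. \tag{2.1}$$

The vector $(d_1,\dots,d_r)$ used in [14] is therefore equivalent to $A$.

Rescale time to $[0,1]$. A manuscript written at time $t$ has variant $i$ in blank $s$ with probability $p_{si}(t)$. The undated manuscript $\mathcal M_0$ has date $t_0$, and $\mathcal M_1,\dots,\mathcal M_N$ have dates $T_1,\dots,T_N$. For arrays $x=(x_{si})$ put $\langle x,x'\rangle=n^{-1}\sum_{s,i}x_{si}x'_{si}$ and $\|x\|^2=\langle x,x\rangle$. Let $X_j$ be the array of indicators of the variants in $\mathcal M_j$, so that $A_j=n\langle X_0,X_j\rangle$ counts the agreements between $\mathcal M_0$ and $\mathcal M_j$.

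Fix $v\ge2$, $0<a<1/v$ and $L>0$. Put $b=1-(v-1)a$ and $g=\min(L,b-a)$, and fix $0<\gamma\le g/3$. We assume that the $T_j$ are independent and uniform on $[0,1]$; that, given the dates, all blanks of all manuscripts are filled independently; and that for all $s,i,t,t'$,

$$p_{si}(t)\ge a,\qquad |p_{si}(t)-p_{si}(t')|\le L|t-t'|,\qquad \|p(t)-p(t')\|\ge\gamma|t-t'|. \tag{2.2}$$

Thus every $p_{si}(t)$ lies in $[a,b]$. We refer to the template structure, together with the assumptions of this paragraph, as conditions C. A similar independence assumption underlies the maximum prevalence method of [20].

A radial rule is a function of $(T_j,A_j)_{j\le N}$. A *pairwise* rule may also use the distances among dated manuscripts. Write $R_{\rm rad}$, $R_{\rm pair}$ and $R_{\rm all}$ for

$$\inf_{\hat t}\ \sup_{p,\,t_0}\ E|\hat t-t_0|,$$

where $p$ ranges over (2.2) and the infimum is over radial rules, pairwise rules, and all functions of the texts and known dates, respectively.

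Below, $c$ and $C$ denote positive constants depending only on $v,a,L,\gamma$, and $\asymp$ denotes equality up to such constants. We write TV for total variation distance and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\mathrm{TV}\le H$, that $H^2$ is at most the chi-squared divergence, and that $H^2$ is subadditive over products. Finally, $\alpha=(a+b)/2$.

## 3. From smoothing to scoring

### 3.1. Smoothing

Call $\hat t$ a *monotone smoother* if it is a weighted mean of the $T_j$, with nonnegative weights, in which a strictly closer manuscript never receives less weight. The estimator (3.1) of [14] is of this type, however its kernel and bandwidths are chosen from the data.

**Proposition 3.1.** *Under* C *there is a $p$ such that, for all large $n$, all $N\le e^{cn}$ and all $t_0$, every monotone smoother satisfies $P(\hat t\ge1/4)\ge2/5$. In particular, its maximum risk is at least $1/10$.*

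To see this, give every blank the probabilities

$$\big(\alpha+w(t),\ \alpha-w(t),\ a,\dots,a\big),\qquad w(t)=(b-a+gt)/4. \tag{3.1}$$

These satisfy (2.2). Given $T_j=t$, the count $A_j$ is binomial with success probability $2\alpha^2+(v-2)a^2+2w(t_0)w(t)$, which increases in $t$ with slope at least $g(b-a)/8$. By Hoeffding's inequality, outside an event of probability $2Ne^{-2cn}$, every manuscript dated after $1/2$ is closer to $\mathcal M_0$ than every manuscript dated before $1/4$. With probability at least $1/2$ the first group is at least as numerous as the second. It then carries at least as much weight, so that $\hat t\ge1/4$.

This does not conflict with Theorem 5.1 of [14], where the distribution of manuscripts stays fixed as $N\to\infty$.

### 3.2. A radial score

Let $q_s(t)$ be the probability, at time $t$, of the word that $\mathcal M_0$ has in blank $s$. Given $\mathcal M_0$ and $T_j=t$, the count $A_j$ is a sum of independent indicators with means $q_s(t)$. Hence

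$$f_t(w)\equiv E\{(1+w)^{A_j}\mid\mathcal M_0,T_j=t\}=\prod_s\{1+q_s(t)w\},$$

and $(-1)^{k-1}k$ times the coefficient of $w^k$ in $\log f_t(w)$ is the power sum $P_k(t)=\sum_sq_s(t)^k$.

Divide $[0,1]$ into equal bins of width $h$. For the bin $I$ with centre $\tau$ put

$$\hat f_\tau(w)=\frac1{Nh}\sum_{j:\,T_j\in I}(1+w)^{A_j}.$$

Let $\hat P_k(\tau)$ be $(-1)^{k-1}k$ times the coefficient of $w^k$ in $\log\hat f_\tau(w)$, or zero if the bin is empty. Given a polynomial $\phi(y)=\sum_{k=1}^m\phi_ky^k$, we take $\hat t$ to be a bin centre that maximises

$$\hat S(\tau)=n^{-1}\sum_{k=1}^m\phi_k\hat P_k(\tau). \tag{3.2}$$

This is an estimate of $S(\tau)=n^{-1}\sum_s\phi\{q_s(\tau)\}$.

### 3.3. A pairwise score

Suppose $Nh\ge4$, and retain the bins that contain at least $Nh/2$ dates. There is always at least one. Split the manuscripts of a retained bin $I$ into two groups of equal size, in order of date, omitting one manuscript if necessary. Let $U$ and $V$ be the group means of the $X_j$. We take $\hat t$ to be the centre of a retained bin that maximises

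$$\hat S_I=\langle X_0,U+V\rangle-\langle U,V\rangle. \tag{3.3}$$

By (2.1) this rule is pairwise. The subtracted term plays the same role as the scale adjustment of Chan and Hall [7].

## 4. Theoretical properties of radial rules

### 4.1. The minimax rate

Define

$$\rho=\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},\qquad \kappa=\frac{\log N}{\log(n/\log n)}.$$

**Theorem 4.1.** *Assume* C. *If $v\ge3$ then, uniformly in $n\ge2$ and $N\ge1$,*

$$R_{\rm rad}\asymp n^{-1/2}+\rho^{-\kappa}.$$

*If $v=2$ then $R_{\rm rad}\asymp n^{-1/2}$ whenever $N\ge n^{11}$.*

Thus, for $v\ge3$ and $n\to\infty$, the risk tends to zero if and only if $\log N/\log n\to\infty$. It is $O(n^{-1/2})$ if and only if

$$\log N\ge\frac{\log n\,\log(n/\log n)}{2\log\rho}-O(\log n).$$

The constants do not depend on $r$. The lower bound carries over to any larger model that contains ours, for example one that also permits dependent or adjacent blanks. It is a worst-case statement, and does not assess any particular corpus. We have not tried to optimise the exponent 11.

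### 4.2. Upper bounds

We may assume $n$ is large, since the risk is at most 1. The first lemma controls the randomness of $\mathcal M_0$, and the second that of the dated sample.

**Lemma 4.2.** *Let $S$ be the average of $n$ independent random functions on $[0,1]$, each with Lipschitz constant at most $C$. Put $Y(t)=S(t)-S(t_0)-E\{S(t)-S(t_0)\}$. There is a random variable $\Gamma\ge0$, with $E\Gamma\le Cn^{-1/2}$, such that $|Y(t)|\le\frac14\gamma^2(t-t_0)^2+\Gamma^2$ for all $t$.*

*Proof.* We have $EY'(t)^2\le C/n$ for almost every $t$. Integrating $Y'$ and using the Cauchy–Schwarz inequality gives $E\sup_{|t-t_0|\le u}Y(t)^2\le Cu^2/n$. Put $\Gamma^2=\sup_t\{|Y(t)|-\frac14\gamma^2(t-t_0)^2\}$. Apply Chebyshev's inequality on $|t-t_0|\le u$, and on each shell $2^ju<|t-t_0|\le2^{j+1}u$. Summing gives $P(\Gamma>u)\le C/(nu^2)$, from which the bound on $E\Gamma$ follows. ∎

**Lemma 4.3.** *Let $n$ be large and $nLh\le1/4$. Given $\mathcal M_0$, outside an event of probability at most $C(n/h)^4(n/\log n)^m/N$ we have $|\hat P_k(\tau)-P_k(\tau)|\le Ck2^knh$ for all bin centres $\tau$ and all $k\le m$.*

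*Proof.* Fix a bin $I$, and let $\bar f=E\hat f_\tau=h^{-1}\int_If_t\,dt$. For $|w|\le1/2$ and $t\in I$ we have $|\log f_t-\log f_\tau|\le nLh/2$. So $f_t/f_\tau$ and $\bar f/f_\tau$ are within $nLh$ of 1. By Cauchy's estimate, the $k$th coefficient of $\log(\bar f/f_\tau)$ is at most $2^{k+1}nLh$ in modulus.

Also, for $|w|\le1/2$,

$$\frac{E(|1+w|^{2A_j}\mid T_j=t)}{|f_t(w)|^2}=\prod_s\Big\{1+\frac{q_s(1-q_s)|w|^2}{|1+q_sw|^2}\Big\}\le e^{n|w|^2}.$$

Put $w_0=(n^{-1}\log n)^{1/2}$. On the circle $|w|=2w_0$ it follows that $E|\hat f_\tau/\bar f-1|^2\le Cn^4/(Nh)$. By Cauchy's formula the same bound holds for $ED_\tau^2$, where $D_\tau=\sup_{|w|\le w_0}|\hat f_\tau/\bar f-1|$.

Chebyshev's inequality, summed over the $1/h$ bins, shows that $\max_\tau D_\tau\le hw_0^m$ outside an event of the stated probability. In that case $\log(\hat f_\tau/\bar f)$ is analytic and bounded by $2hw_0^m$ on $|w|\le w_0$, so its first $m$ coefficients are at most $2h$ in modulus. Adding the two bounds completes the proof. ∎

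Let $\mathcal T_m$ be the Chebyshev polynomial of degree $m$, and define

$$Q_m(y)=\mathcal T_m\Big(\frac{a+b-2y}{b-a}\Big)\Big/\mathcal T_m\Big(\frac{a+b}{b-a}\Big),\qquad \phi(y)=\int_0^y\frac{1-Q_m(u)}u\,du.$$

Since $Q_m(0)=1$, the function $\phi$ is a polynomial of degree $m$. The Chebyshev recurrence gives $\sum_kk|\phi_k|\le C^m$. The denominator of $Q_m$ equals $(\rho^m+\rho^{-m})/2$, so on $[a,b]$ we have $|\phi'(y)-1/y|\le2\rho^{-m}/a$ and $|\phi'|\le2/a$. Comparing $\phi$ with the logarithm, and applying Pinsker's inequality in each blank, we obtain

$$
\begin{aligned}
E\{S(t_0)-S(t)\}&\ge\frac1n\sum_{s,i}p_{si}(t_0)\log\frac{p_{si}(t_0)}{p_{si}(t)}-C\rho^{-m}|t-t_0|\\
&\ge\tfrac12\gamma^2(t-t_0)^2-C\rho^{-m}|t-t_0|.
\end{aligned}\tag{4.1}
$$

When the conclusion of Lemma 4.3 holds, $|\hat S-S|\le C^mh$ at all bin centres. Take $h=n^{-B}$, where the integer $B\ge2$ is so large that $C^mh\le1/n$ for all $m\le\log n/\log\rho$. Then take

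$$m=\lfloor\min(\kappa-8B-10,\ \log n/\log\rho)\rfloor.$$

If $m<1$ then $\rho^{-\kappa}\ge c$ and there is nothing to prove. Otherwise, since $N=(n/\log n)^\kappa$ and $n/\log n\ge n^{1/2}$, the exceptional event has probability at most $C/n$. Off that event, $S(\hat t)\ge S(t_0)-C/n$. Lemma 4.2 and (4.1) then give

$$|\hat t-t_0|\le C(\rho^{-m}+\Gamma+n^{-1/2}).$$

Taking expectations proves the upper bound for $v\ge3$.

When $v=2$, use $\phi(y)=2y-y^2$. Direct calculation gives $E\{S(t_0)-S(t)\}=\frac12\|p(t)-p(t_0)\|^2$, so (4.1) holds without its error term. Apply Lemma 4.3 with $m=2$ and $1/h=\lceil(4L+1)n\rceil$. The exceptional probability is at most $Cn^{10}/N\le C/n$, and the same argument gives risk at most $Cn^{-1/2}$.

### 4.3. Lower bounds

We use the two-point bound in the following form. Suppose that two dates, a distance $2u$ apart, are each equipped with a prior on $p$, and that the resulting laws of the data are at total variation distance at most $1/2$. Then the maximum risk of every rule is at least $u/2$.

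Under the fixed model (3.1), the laws of $\mathcal M_0$ at dates $0$ and $t$ satisfy $H^2\le Cnt^2$, and the law of the dated sample does not depend on $t_0$. Therefore

$$R_{\rm rad}\ge R_{\rm pair}\ge R_{\rm all}\ge cn^{-1/2}. \tag{4.2}$$

It remains to show that $R_{\rm rad}\ge c\rho^{-\kappa}$ when $v\ge3$, $n$ is large and $\kappa<\log n/(2\log\rho)$. Put $K=\lceil\kappa\rceil+K_0$, where the constant $K_0\ge8$ will be chosen at the end. For large $n$ we have $K\le\log n/\log\rho$, and all $o(1)$ terms below are uniform in such $K$.

We shall construct two priors, and couple them so that with high probability the power sums $P_1(t),\dots,P_{K-1}(t)$ agree exactly, at every $t$.

*Step 1: nodes.* Put $d=(1-1/K)(b-a)/2$ and $y_i=\alpha-d\cos(\pi i/K)$ for $0\le i\le K$. Let $\zeta_i=(-1)^i$ for $i=0,K$, and $\zeta_i=2(-1)^i$ otherwise. It will matter that these weights are integers. For any function $F$,

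$$\sum_i\zeta_iF(y_i)=\sum_{j=0}^{2K-1}(-1)^jF\{\alpha-d\cos(\pi j/K)\}.$$

The sum on the right annihilates every Fourier mode of $F(\alpha-d\cos\omega)$ except those whose frequency is an odd multiple of $K$. Hence

$$\sum_i\zeta_iF(y_i)=0\quad\text{for all polynomials $F$ of degree less than $K$.} \tag{4.3}$$

The $j$th Fourier coefficient of $1/(\alpha-d\cos\omega)$ is $(\alpha^2-d^2)^{-1/2}\rho_K^{-|j|}$, where $\rho_K=\{\alpha+(\alpha^2-d^2)^{1/2}\}/d$. Since $\rho\le\rho_K\le\rho(1+C/K)$, it follows that $\sum_i\zeta_i/y_i\asymp K\rho^{-K}$.

Let $\lambda>0$ be a small constant. Until it is fixed in Step 5, the constants $c,C$ do not depend on it. Define $\delta$ and $u_i$ by

$$\delta\Big(\sum_i\frac1{y_i}+\frac{K+1}{y_0}\Big)=\lambda\sum_i\frac{\zeta_i}{y_i},\qquad u_i=\frac{\lambda\zeta_i-\delta}{y_i}.$$

With a bar denoting an average over $0\le i\le K$, we have

$$\delta\asymp\lambda\rho^{-K},\qquad K\delta\le C\lambda,\qquad |u_i|\le C\lambda,\qquad \bar u=\delta/y_0. \tag{4.4}$$

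We take $\lambda$ small enough that $\delta\le g/(2K)$.

*Step 2: priors.* Write $[x]_\delta$ for the point of $[-\delta,\delta]$ nearest to $x$, and put

$$\psi(t)=[g(t-\tfrac12)]_\delta,\qquad \chi(t)=g(t-\tfrac12)-\psi(t). \tag{4.5}$$

Under hypothesis $\theta=\pm1$ the true date is $t_0=\frac12+\theta\delta/g$, so that $\psi(t_0)=\theta\delta$ and $\chi(t_0)=0$.

Give $\lfloor n/2\rfloor$ *background* blanks the probabilities $(\alpha+\chi,\alpha-\chi,a,\dots,a)$. Each of the remaining $n'=\lceil n/2\rceil$ blanks has a type $(i,\sigma)$, with $0\le i\le K$ and $\sigma=\pm1$, and has probabilities

$$\big(y_i+\sigma\psi(t),\ \ y_0-\sigma\psi(t),\ \ 2a+b-y_0-y_i,\ \ a,\dots,a\big). \tag{4.6}$$

This is where a third variant is needed. The entries sum to 1, are at least $a$, and are $L$-Lipschitz. Writing $\Delta$ for an increment between two times, we have, whatever the types,

$$\|\Delta p\|^2\ge\tfrac23\{(\Delta\psi)^2+(\Delta\chi)^2\}\ge\tfrac13g^2(\Delta t)^2.$$

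So (2.2) holds.

Put $\eta=Kn^{-1/2}$. Draw $\xi_0,\dots,\xi_K$ independently from the density $\eta^{-1}\cos^2\{\pi x/(2\eta)\}$ on $[-\eta,\eta]$. Given $\xi$, draw the types independently, with probabilities

$$\frac{1+\sigma(\theta u_i+\xi_i)}{2(K+1)}.$$

These are positive for small $\lambda$ and large $n$. The purpose of $\xi$ is to mask the fluctuations caused by the random text of $\mathcal M_0$.

*Step 3: the functions $q_s$.* Sort the $n'$ blanks into classes according to the word chosen by $\mathcal M_0$. A blank of type $(i,\sigma)$ goes into class $(i,\sigma)$ if the first variant is chosen, and then $q_s=y_i+\sigma\psi$. It goes into class $(*,\sigma)$ if the second is chosen, and then $q_s=y_0-\sigma\psi$. Otherwise $q_s$ is constant, and the blank is classified by that constant.

Given $\xi$, the vector $Z$ of class counts is multinomial. The probabilities of the constant classes involve neither $\theta$ nor $\xi$. Put $\beta_i=y_i+\delta u_i$ and $\beta_*=y_0-\delta^2/y_0$. Multiplying the type probabilities by (4.6) at $t_0$, and using $u_iy_i+\delta=\lambda\zeta_i$ and $\bar u=\delta/y_0$, we find that the other classes have probabilities

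$$
\begin{aligned}
\pi(i,\sigma)&=\frac{\beta_i+\theta\delta\xi_i+\sigma(\theta\lambda\zeta_i+y_i\xi_i)}{2(K+1)},\\
\pi(*,\sigma)&=\frac{\beta_*-\theta\delta\bar\xi+\sigma y_0\bar\xi}2.
\end{aligned}\tag{4.7}
$$

Let $e$ be the integer vector with $e(i,\sigma)=\sigma\zeta_i$ and all other entries zero, and let $\ell=\lfloor n'\lambda/\{2(K+1)\}\rfloor$. We claim that, after averaging over $\xi$,

$$\mathrm{TV}\{\mathcal L(Z-\ell e\mid\theta=1),\ \mathcal L(Z+\ell e\mid\theta=-1)\}\le C\lambda+o(1). \tag{4.8}$$

*Step 4: proof of (4.8).* Delete the terms $\theta\delta\xi_i$ and $\theta\delta\bar\xi$ from (4.7). The probabilities still sum to 1. Since $\pi(i,\sigma)\ge c/K$ and $\pi(*,\sigma)\ge c$, the chi-squared divergence incurred is at most $C\delta^2\eta^2$ per blank. The law of $Z$ therefore changes by at most $Cn^{1/2}\delta\eta=CK\delta\le C\lambda$ in total variation. We work with the modified law from now on.

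Put $M_i=Z(i,1)+Z(i,-1)$, and define $M_*$ likewise. Let $M$ comprise these totals and the counts of the constant classes. It is multinomial, with a law free of $\theta$ and $\xi$. The means of $M_i$ and $M_*$ are $\mu_i=n'\beta_i/(K+1)$ and $n'\beta_*$. By Hoeffding's inequality we may restrict attention, at cost $o(1)$, to those $M$ for which each total is within $n^{0.6}$ of its mean.

Given $M$ and $\xi$, the counts $Z(i,1)$ and $Z(*,1)$ are independent binomials, with success probabilities

$$\frac12+\frac{\theta\lambda\zeta_i+y_i\xi_i}{2\beta_i}\qquad\text{and}\qquad\frac12+\frac{y_0\bar\xi}{2\beta_*}.$$

Thus $Z(i,1)-\theta\ell\zeta_i$ has conditional mean $M_i\{\frac12+y_i(\xi_i+\varepsilon_i)/(2\beta_i)\}$, where

$$\varepsilon_i=\frac{\theta\zeta_i}{y_i}\Big(\lambda-\frac{2\beta_i\ell}{M_i}\Big)=\frac{\theta\lambda\zeta_i}{y_i}\,\frac{M_i-\mu_i}{\mu_i}+O(K^2n^{-0.8}).$$

Note that $\varepsilon$ does not depend on $\xi$. The leading term on the right has second moment at most $C\lambda^2K/n$. Its average over $i$ is a centred sum of $n'$ independent variables, one for each blank and each bounded by $C\lambda/n$. With $|\cdot|$ denoting Euclidean length, and expectations taken over the retained values of $M$, it follows that

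$$E|\varepsilon|/\eta\le C\lambda+o(1),\qquad n^{1/2}E|\bar\varepsilon|\le C\lambda+o(1). \tag{4.9}$$

For $z\in\mathbb R^{K+1}$, let $G_M(z)$ be the law of $K+2$ independent normal variables, each rounded to the nearest integer. Their means before rounding are

$$M_i\Big(\frac12+\frac{y_iz_i}{2\beta_i}\Big)\qquad\text{and}\qquad M_*\Big(\frac12+\frac{y_0\bar z}{2\beta_*}\Big),$$

and their variances are $M_i\{\frac14-\lambda^2\zeta_i^2/(4\beta_i^2)\}$ and $M_*/4$. This family does not involve $\theta$.

A binomial law with standard deviation $\varsigma$ is within $C/\varsigma$, in total variation, of the law obtained by rounding a normal variable with the same mean and variance (Chen et al. [8], Theorem 7.1). Our binomial variances are at least $cn/K$, and they agree with those of $G_M$ up to factors $1+O(\eta)$. Replacing $\bar\xi$ by $\bar\xi+\bar\varepsilon$ in the last mean costs at most $Cn^{1/2}|\bar\varepsilon|$. Hence, given $M$ and $\xi$, the joint law of the variables $Z(i,1)-\theta\ell\zeta_i$ and $Z(*,1)$ is within

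$$CK\{(K/n)^{1/2}+\eta\}+Cn^{1/2}|\bar\varepsilon|=o(1)+Cn^{1/2}|\bar\varepsilon|$$

of $G_M(\xi+\varepsilon)$.

The square root of the density of $\xi_i$ has a derivative with $L^2$ norm $\pi/(2\eta)$. For fixed $M$, the laws of $\xi+\varepsilon$ and $\xi$ are therefore within $\pi|\varepsilon|/(2\eta)$ in total variation. So are the corresponding mixtures of $G_M$. Now $M$ and the variables just considered determine $Z-\theta\ell e$, by a map that does not depend on $\theta$. Averaging over $M$ and using (4.9), we see that both laws in (4.8) are within $C\lambda+o(1)$ of one common law. This proves (4.8).

*Step 5: conclusion.* Fix $\lambda$ so that the right side of (4.8) is at most $1/4$ for large $n$. Couple the two hypotheses so that, with probability at least $3/4$, their count vectors differ by exactly $2\ell e$. The words of $\mathcal M_0$ in the background blanks are independent of $Z$ and have the same law under both hypotheses, so we take them to be equal. On the coupling event the two values of $P_k(t)$ differ by

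$$2\ell\sum_{\sigma=\pm1}\sigma\sum_i\zeta_i\{y_i+\sigma\psi(t)\}^k.$$

By (4.3) this vanishes for all $k<K$ and all $t$.

Given the functions $q_s$, the pairs $(T_j,A_j)$ are independent, and their law is unaffected by permuting the $q_s$. On the coupling event, Lemma A.1 bounds the squared Hellinger distance between the two laws of the whole sample by

$$Nn^C(n^{-1}\log n)^K\le n^{C-K_0/2},$$

where $C$ does not depend on $K_0$. Choose $K_0>2C$. For large $n$, the two laws of the radial data are then within $1/2$ in total variation. Therefore

$$R_{\rm rad}\ge\delta/(2g)\ge c\rho^{-K}\ge c\rho^{-\kappa},$$

and Theorem 4.1 is proved. ∎

The lower bound persists if the rule is also allowed to read $\mathcal M_0$. Indeed, if the prior permutes the labels of the variants uniformly and independently in each blank, then the text of $\mathcal M_0$ is independent of $\theta$ and the radial data.

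## 5. Theoretical properties of pairwise rules

**Theorem 5.1.** *Assume* C. *For every $v\ge2$, uniformly in $n\ge2$ and $N\ge1$,*

$$R_{\rm pair}\asymp R_{\rm all}\asymp n^{-1/2}+(nN)^{-1/5}+N^{-1}.$$

In this model, then, reducing the texts to resemblances loses only a constant factor, and order $n^{3/2}$ dated manuscripts suffice for accuracy $n^{-1/2}$. The much larger loss in Theorem 4.1 comes from discarding the resemblances among the dated manuscripts.

For the upper bound we may assume $N\ge4$. Use the rule (3.3), with $1/h=\lfloor\min\{N/4,(nN)^{1/5}\}\rfloor$. Let $\Delta_I$ be the distance from $t_0$ to the bin $I$, and let $\Delta_0$ be its least value over retained bins. If $\Delta_0>jh$, then the $j$ bins next to that containing $t_0$, on one side or the other, together contain fewer than $Njh/2$ dates. By Chernoff's bound this has probability at most $2e^{-Njh/8}\le2e^{-j/2}$. Hence $E\Delta_0\le Ch$.

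Now put $S(t)=2\langle X_0,p(t)\rangle-\|p(t)\|^2$. Lemma 4.2 applies to $S$, and

$$E\{S(t_0)-S(t)\}=\|p(t)-p(t_0)\|^2,$$

which lies between $\gamma^2(t-t_0)^2$ and $C(t-t_0)^2$. Given $X_0$ and the dates, the mean of $\hat S_I$ is the average, over $j$ in the first group and $j'$ in the second, of

$$\tfrac12\{S(T_j)+S(T_{j'})+\|p(T_j)-p(T_{j'})\|^2\}.$$

By continuity of $S$ we may therefore write $\hat S_I=S(t_I)+O(h^2)+\nu_I$, where $t_I\in I$ and $\nu_I$ has conditional mean zero. Changing one word of one dated manuscript in $I$ changes $\hat S_I$ by at most $C/(nN_I)$, where $N_I\ge Nh/2$ is the number of dates in $I$. By the Efron–Stein inequality, $\nu_I$ has conditional variance at most $C/(nNh)\le Ch^4$.

Let $\Lambda^2=\max_I(|\nu_I|-\frac14\gamma^2\Delta_I^2)_+$, the maximum being over retained bins. For $u\ge h$,

$$P(\Lambda>u)\le\sum_I\frac{Ch^4}{(u^2+\gamma^2\Delta_I^2/4)^2}\le C(h/u)^3,$$

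so $E\Lambda\le Ch$. Compare the score of the selected bin $I$ with that of the retained bin nearest to $t_0$. This gives

$$\tfrac12\gamma^2(t_I-t_0)^2\le C(\Delta_0^2+h^2)+2\Gamma^2+2\Lambda^2.$$

It follows that $E|\hat t-t_0|\le C(h+n^{-1/2})$, which is the upper bound.

For the lower bound, (4.2) supplies the first term. For the others let $0<\delta\le g/4$, and keep the functions (4.5), the two dates and the background blanks of Section 4.3. Put $\tilde\psi=\psi-[\chi]_\delta$. This function is $g$-Lipschitz, is bounded by $\delta$, equals $\theta\delta$ at the true date, and vanishes when $|t-\frac12|\ge2\delta/g$. Give each remaining blank the probabilities

$$(\alpha+\sigma_s\tilde\psi,\ \alpha-\sigma_s\tilde\psi,\ a,\dots,a),$$

where the $\sigma_s$ are independent uniform signs. Since $g(t-\frac12)=\tilde\psi+\chi+[\chi]_\delta$, we have $g|\Delta t|\le|\Delta\tilde\psi|+2|\Delta\chi|$. Hence $\|\Delta p\|^2\ge\frac2{15}g^2(\Delta t)^2$, and (2.2) holds.

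The dated sample has the same law under both hypotheses. Given that sample, the $\sigma_s$ are independent, with means $m_s$, say. Let $Q_\pm$ be the laws of the dates and of the dated words in blank $s$, when $\sigma_s=\pm1$. Then

$$Em_s^2=\int\frac{(dQ_+-dQ_-)^2}{2(dQ_++dQ_-)}\le H^2(Q_+,Q_-)\le CN\delta^3.$$

Given the dated sample, the words of $\mathcal M_0$ are independent, and in a blank outside the background their probabilities are $(\alpha+\theta\delta m_s,\alpha-\theta\delta m_s,a,\dots,a)$. So the two laws of all the data satisfy $H^2\le CnN\delta^5$.

These conditional laws also coincide whenever no $T_j$ lies within $2\delta/g$ of $\frac12$, since every $m_s$ is then zero. Thus

$$\mathrm{TV}\le C\min\{(nN\delta^5)^{1/2},\ N\delta\}.$$

This is at most $1/2$ for $\delta=c\max\{(nN)^{-1/5},N^{-1}\}$, and the two-point bound completes the proof. ∎

## Appendix A: Sums of indicators with equal power sums

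Total variation bounds of the following kind appear in [11, 12]. We need a Hellinger bound, since summing total variation distances over the sample would lose a factor 2 in $\kappa$.

**Lemma A.1.** *Let $P$ and $Q$ be the laws of two sums of $n$ independent indicators, with means $q_s$ and $q'_s$ in $[a,b]$. Suppose $\sum_sq_s^k=\sum_s(q'_s)^k$ for $1\le k<K$, where $8\le K\le\log n/\log\rho$. Then for large $n$,*

$$H^2(P,Q)\le n^C(n^{-1}\log n)^K.$$

*Both $C$ and the threshold for $n$ depend only on $a$ and $b$.*

*Proof.* Put $w=e^z-1$, $F(z)=\prod_s(1+q_sw)$ and $G(z)=\prod_s(1+q'_sw)$. For $|w|\le1/2$, expansion of the logarithms gives $|\log F-\log G|\le n|w|^K$. Hence

$$|F-G|\le n(2|w|)^K\max(|F|,|G|). \tag{A.1}$$

This inequality is trivial for $|w|>1/2$, so it holds for all $z$.

For real $|u|\le1$, the tilted law $P_u(x)=P(x)e^{ux}/F(u)$ is again that of a sum of independent indicators, with means bounded away from 0 and 1. Its variance is at least $cn$, and $|F(u+\mathrm i\omega)|\le F(u)e^{-cn\omega^2}$ for $|\omega|\le\pi$. The same holds for $G$.

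Let $\mu$ be the common mean of $P$ and $Q$, and let $x$ be an integer with $|x-\mu|\le n^{3/4}$. There is a $u$, with $|u|\le C|x-\mu|/n$, for which $P_u$ has mean $x$. If a sum of independent indicators has an integer mean, then that integer is a mode (Darroch [10]). So $P_u(x)\ge1/(n+1)$, that is,

$$F(u)e^{-ux}\le(n+1)P(x).$$

Also $G(u)\le2F(u)$ for large $n$, because $n|e^u-1|^K\le n(Cn^{-1/4})^8$. Fourier inversion along $z=u+\mathrm i\omega$, together with (A.1), now gives

$$|P(x)-Q(x)|\le2n(n+1)P(x)\,C^K\sup_{|\omega|\le\pi}(|u|+|\omega|)^Ke^{-cn\omega^2}.$$

Apply the inequality $y^{2K}\le(K/\beta)^Ke^{\beta y^2}$, first with $y=|\omega|$ and $\beta=2cn$, and then with $y=|x-\mu|/n$ and $\beta=n$. We obtain

$$\frac{\{P(x)-Q(x)\}^2}{P(x)}\le Cn^4(CK/n)^KP(x)\,e^{(x-\mu)^2/n}\le Cn^4(CK/n)^K,$$

the last step by Hoeffding's inequality. There are at most $n+1$ such $x$, and $C^K$ is bounded by a fixed power of $n$. By Hoeffding's inequality again, the remaining values of $x$ contribute at most $4e^{-2\sqrt n}$ to $H^2$, and this is less than $n^{-K}$ for large $n$. ∎
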